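# Dominating the Gaussian Sample Covariance in Frobenius Risk with Singular Estimators: A Sharp Threshold at $n\sim(2\pi/\sqrt3)\,p^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance estimate of reduced rank can be more accurate than the sample covariance. For $n$ Gaussian observations in dimension $p$, Arcolano and Wolfe showed that their Nyström estimator can have this property only when $n\le p$. We determine how far this range can be extended when the improvement, in Frobenius mean squared error, must hold for every positive definite covariance. As $p\to\infty$, an estimator that is always singular can achieve it up to $n=(2\pi/\sqrt3+o(1))p^{3/2}$, and no further. More generally, as $n/p\to\infty$, the largest number of dimensions that can be discarded is $\lfloor(4\pi^2/3+o(1))p^3/n^2\rfloor$. A randomly rotated Nyström estimator with shrunken eigenvalues attains the correct order for all $n$ and $p$, up to rounding. Without additional shrinkage, no choice of Nyström subspace succeeds beyond $n=O(p)$.

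## I. Introduction

Low-rank covariance estimates are used throughout signal processing to describe a principal subspace. Reducing the rank usually introduces a bias, which is accepted because the true covariance is believed to be nearly of low rank.

Arcolano and Wolfe [1] showed that this belief is not always needed. Their Nyström estimator shrinks the sample eigenvalues as it reduces the rank, and it can improve on the sample covariance even when the true covariance is the identity. They also found a limitation: for Gaussian data, improvement requires that the sample size $n$ be at most the dimension $p$.

Two questions follow. The first is whether this limitation applies to every estimator of reduced rank. The second is how much rank can be removed with no increase in error at any covariance.

We answer both for zero-mean Gaussian data under Frobenius loss. When $n\gg p$, eigenvalue shrinkage always saves enough error to pay for about $(4\pi^2/3)p^3/n^2$ discarded dimensions, and no estimator can discard more. The boundary therefore moves from $n=p$ to $n\approx3.63\,p^{3/2}$ for large $p$. When $n$ is comparable to $p$ or smaller, we determine the order of the removable rank, but not its constant.

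Section II formulates the problem and reviews earlier work. Section III proves the impossibility results, and Section IV constructs the estimators. Section V combines the bounds and discusses their scope.

## II. The Domination Problem

Let $X$ be a $p\times n$ matrix with independent columns $x_1,\dots,x_n\sim\mathcal N_p(0,\Sigma)$, where $\Sigma\succ0$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, let $\|\cdot\|$ be the Frobenius norm, and set
$$\operatorname{MSE}(\widehat\Sigma\mid\Sigma)=\mathbb E\|\widehat\Sigma-\Sigma\|^2 .$$
Estimators may be randomized.

### A. The Sample Covariance

The sample covariance $S=XX^T/n$ has rank $m=\min(n,p)$ and error
$$\operatorname{MSE}(S\mid\Sigma)=\tfrac1n\left[\operatorname{tr}(\Sigma^2)+\operatorname{tr}^2(\Sigma)\right].\tag{1}$$
Let $\ell_1\ge\dots\ge\ell_p$ be its eigenvalues, with orthonormal eigenvectors $u_i$, and put $d_i=u_i^T\Sigma u_i$. The first $m$ eigenvalues are almost surely positive and distinct.

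**Definition 1 (Minimal dominating rank).** An estimator *dominates* $S$ if $\operatorname{MSE}(\widehat\Sigma\mid\Sigma)\le\operatorname{MSE}(S\mid\Sigma)$ for every $\Sigma\succ0$. It does so *strictly* if the inequality is strict for every $\Sigma\succ0$. We denote by $k^*(n,p)$ the least $k$ for which some dominating estimator has rank at most $k$ almost surely.

Clearly $k^*\le m$. Throughout, $c_*=4\pi^2/3$.

### B. Nyström Estimators

For a $p\times k$ matrix $\Omega$, the Nyström approximation of $S$ is
$$N(\Omega)=S\Omega(\Omega^TS\Omega)^+\Omega^TS .$$
It satisfies $0\preceq N(\Omega)\preceq S$. The estimator of [1] takes for $\Omega$ a fixed set of $k$ coordinate vectors. For $k<p$ and $k\le n$, Theorem 2 of [1] states that its MSE exceeds (1) by
$$\frac{n-k}{n^2}\left[(n-k-1)\operatorname{tr}(\overline\Sigma^2)-\operatorname{tr}^2(\overline\Sigma)\right],$$
where $\overline\Sigma$ is the Schur complement of the selected block of $\Sigma$. With $k=p-1$, this gives strict domination at $n=p$ and a tie at $n=p+1$. For $n>p+1$ the excess is positive for every $k<p$ and every $\Sigma$. We know of no earlier singular estimator shown to dominate $S$ in that range.

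Other analyses cover data-dependent subsets [2] and random test matrices [3]–[5]. They bound the distance to the matrix being approximated, which does not decide domination.

### C. Shrinkage Estimators

Stein [6], Haff [7], and Dey and Srinivasan [8] developed improvements of $S$ under invariant losses. For Frobenius loss, asymptotically optimal eigenvalue corrections are given in [9] and [10], the latter working with reciprocal eigenvalues as we do. These works do not seek to reduce the rank. For normal means, Zhou and Hwang [11] combined domination with thresholding, but their estimates are not sparse on every sample.

Our lower bound follows an idea of Levit [12] and Bickel [13], who related second-order minimax risk to priors of least Fisher information and to a Dirichlet eigenvalue. We apply it to an interval of precision matrices, using the integration by parts of Diaconis and Ylvisaker [14]. Our trial function is adapted from the Calogero–Sutherland ground states [15].

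### D. Gaussian Matrices

We use the following standard facts. Let $G$ be a $p\times n$ standard Gaussian matrix with $n\ge p$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt p+t$ of $\sqrt n$ [16].
- **(G2)** If $n-p\ge4$ and $t\ge1$, then $s_{\min}(G)^{-1}\ge et\sqrt n/(n-p+1)$ with probability at most $t^{-(n-p+1)}$ [3, Prop. 10.4].
- **(G3)** If $W$ is a $q\times q$ Wishart matrix with identity scale and $r$ degrees of freedom, then $\mathbb E\operatorname{tr}(AWAW)=r(r+1)\operatorname{tr}(A^2)+r\operatorname{tr}^2(A)$ for symmetric $A$. If $r>q+3$, then [17]
$$\mathbb E\operatorname{tr}(W^{-2})=\frac{q(r-1)}{(r-q)(r-q-1)(r-q-3)}.$$

## III. Limits on Rank Reduction

### A. A Bound for All Estimators

We first construct a prior on the precision matrix with small Fisher information. Let $\mathcal D=\{\Theta:0\prec\Theta\prec\pi I\}$, viewed as a subset of the Euclidean space of symmetric matrices. Set $b=1+\sqrt p/4$. For $\Theta\in\mathcal D$ with eigenvalues $\theta_i$, define
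$$f(\Theta)=\prod_{i<j}g(\theta_i,\theta_j)^{1/2}\prod_i\sin^b\theta_i,\qquad g(s,t)=\frac{\cos t-\cos s}{s-t}.$$
Let $r(\Theta)=\min_i\min(\theta_i,\pi-\theta_i)$ be the distance to the boundary of $\mathcal D$.

**Lemma 1 (Energy of the trial function).** *The function $f$ is smooth and positive on $\mathcal D$. It satisfies $f\le r^b$ and $\|\nabla\log f\|\le C_p/r$ for a constant $C_p$, and*
$$\int_{\mathcal D}\|\nabla f\|^2\le\frac{(p+2b)^3}{12}\int_{\mathcal D}f^2 .$$

*Proof.* We have $g(s,t)=\sin\frac{s+t}2\cdot\frac{\sin v}{v}$ with $v=(s-t)/2$. Thus $0<g\le1$ on $(0,\pi)^2$, and both pointwise bounds follow. Smoothness follows because $g$ is entire and
$$\log f=\tfrac14\operatorname{tr}\log g(\Theta\otimes I,I\otimes\Theta)+(b-\tfrac14)\operatorname{tr}\log\sin\Theta .$$

Suppose that the eigenvalues are distinct. Put $z_i=\cos\theta_i$ and
$$\varphi=\prod_{i<j}|\theta_i-\theta_j|^{1/2},\qquad \Psi=\prod_{i<j}|z_i-z_j|^{1/2}\prod_i\sin^b\theta_i .$$
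On functions of the eigenvalues, the matrix Laplacian is $\Delta=\varphi^{-2}\sum_i\partial_i\varphi^2\partial_i$. Since $f=\Psi/\varphi$,
$$\frac{\Delta f}{f}=\frac{\sum_i\partial_i^2\Psi}{\Psi}-\frac{\sum_i\partial_i^2\varphi}{\varphi}.\tag{2}$$

To evaluate the first term, start from
$$\partial_i\log\Psi=b\cot\theta_i-\frac12\sum_{j\ne i}\frac{\sin\theta_i}{z_i-z_j}.$$
The divided difference identities
$$\sum_{i\ne j}\frac{z_i}{z_i-z_j}=\binom p2,\qquad\sum_{i,j,l\ \mathrm{distinct}}\frac{1-z_i^2}{(z_i-z_j)(z_i-z_l)}=-2\binom p3$$
then give
$$\frac{\sum_i\partial_i^2\Psi}{\Psi}=-E+b(b-1)\sum_i\csc^2\theta_i-\frac14\sum_{i<j}\frac{\sin^2\theta_i+\sin^2\theta_j}{(z_i-z_j)^2},$$
where $E=\frac12\binom p3+(b+\frac12)\binom p2+pb^2$. In the same calculation for $\varphi$ the triple sum vanishes, leaving
$$\frac{\sum_i\partial_i^2\varphi}{\varphi}=-\frac12\sum_{i<j}\frac1{(\theta_i-\theta_j)^2}.$$
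Also,
$$\frac{\sin^2s+\sin^2t}{(\cos s-\cos t)^2}=\frac12\left[\cot^2\frac{s-t}2+\cot^2\frac{s+t}2\right].$$
Substitution in (2) yields
$$-\frac{\Delta f}f=E-b(b-1)\sum_i\csc^2\theta_i+\frac18\sum_{i<j}\left[\cot^2\frac{\theta_i-\theta_j}2-\frac4{(\theta_i-\theta_j)^2}+\cot^2\frac{\theta_i+\theta_j}2\right].$$

The first two terms in each bracket have a nonpositive sum. By convexity of $\cot^2$ on $(0,\pi)$, the third is at most $(\csc^2\theta_i+\csc^2\theta_j)/2$. Since $b(b-1)\ge(p-1)/16$, we obtain $-\Delta f\le Ef$. By continuity, this holds throughout $\mathcal D$.

Multiply by $f\chi_\eta$, where $\chi_\eta=\min\{1,(r/\eta-1)_+\}$, and integrate by parts. The term containing $\nabla\chi_\eta$ is $O(\eta^{2b-2})$, which vanishes as $\eta\to0$. Hence $\int\|\nabla f\|^2\le E\int f^2$. Finally,
$$12E=p(p-1)(p+1+6b)+12pb^2\le(p+2b)^3.\qquad\square$$

**Theorem 1 (Rank of a dominating estimator).** *For all $n$ and $p$,*
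$$p-k^*(n,p)\le\frac{4\pi^2}3\cdot\frac{(p+\frac12\sqrt p+2)^3}{n^2}.\tag{3}$$
*If $p\ge n/2$, then also $k^*(n,p)\ge(n-2)/4$.*

*Proof.* Give $\Theta=\Sigma^{-1}$ the prior density proportional to $f^2$, and let $M=\mathbb E(\Sigma\mid X)$. Since $f^2/r^2$ is bounded, $\mathbb E\|\Sigma\|^2$ and the Bayes risk of $S$ are finite. The posterior density is proportional to
$$f(\Theta)^2(\det\Theta)^{n/2}e^{-n\langle\Theta,S\rangle/2}.$$
By Lemma 1, its extension by zero is continuously differentiable and compactly supported. Its gradient therefore integrates to zero, which says that
$$S-M=\tfrac4n\,\mathbb E(\nabla\log f\mid X).$$
Jensen's inequality and Lemma 1 give
$$\mathbb E\|S-M\|^2\le\frac{4(p+2b)^3}{3n^2}.\tag{4}$$

Every estimator has Bayes risk $\mathbb E\|\widehat\Sigma-M\|^2+\mathbb E\|M-\Sigma\|^2$. Domination thus implies
$$\mathbb E\|\widehat\Sigma-M\|^2\le\mathbb E\|S-M\|^2 .$$
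On the other hand, $M\succeq I/\pi$. If $\widehat\Sigma$ has rank at most $p-q$, the Eckart–Young theorem gives $\|\widehat\Sigma-M\|^2\ge q/\pi^2$. Together with (4), this proves (3).

For the last assertion, let $\Sigma$ approach an orthogonal projection of rank $j=\lfloor n/2\rfloor$. The Eckart–Young theorem and (1) give $j-k^*\le j(j+1)/n$, so $k^*\ge(n-2)/4$. $\square$

### B. A Bound for Nyström Estimators

One might try to extend the range in [1] by choosing the subset from the data. The next result shows that this gains at most a constant factor. It also covers truncation of $S$ to its leading principal components.

**Theorem 2 (Nyström estimators without additional shrinkage).** *There is an absolute constant $C$ with the following property. If $n\ge Cp$, then no estimator $N(\Omega)$ with $\operatorname{rank}\Omega<p$ dominates $S$, however $\Omega$ is chosen from the data.*

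*Proof.* Theorem 1 handles bounded $p$, so assume that $p$ is large and $n\ge5p$. Give $\Sigma^{-1}$ the Wishart prior with $5p$ degrees of freedom and scale $I/(4p-1)$. The posterior mean of $\Sigma$ is
$$M=(1-a)S+aI,\qquad a=\frac{4p-1}{n+4p-1}\le\frac4C .$$

The residual $D=S-N(\Omega)$ equals $S^{1/2}\Pi S^{1/2}$ for a nonzero orthogonal projection $\Pi$. Its nonzero eigenvalues $y_j$ are therefore at least $\ell_p$. The Bayes risk of $N(\Omega)$ exceeds that of $S$ by the expectation of
$$\|D\|^2-2a\langle D,S-I\rangle\ge\sum_jy_j(y_j-2a\ell_1).\tag{5}$$

Apply (G1) to the prior and to $\Sigma^{-1/2}X$. For an absolute constant $c>0$, we have $c\le\ell_p\le\ell_1\le1/c$ with probability at least $1-4e^{-p/8}$. On this event (5) is at least $c^2/2$, provided $C\ge16/c^2$. Elsewhere it is at least $-p\ell_1^2$.

Each $S_{ii}$ is a product of independent variables distributed as $\chi_n^2/n$ and $(4p-1)/\chi^2_{4p+1}$. Hence $\mathbb E\ell_1^4\le\mathbb E(\operatorname{tr}S)^4=O(p^4)$. By the Cauchy–Schwarz inequality, the exceptional event subtracts at most $O(p^3e^{-p/16})$. The excess Bayes risk is thus positive for large $p$. $\square$

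## IV. Dominating Estimators of Reduced Rank

We begin with an identity for the effect of shrinkage. We then apply it to the Nyström estimator, and finally to an estimator that attains the constant in (3).

### A. A Risk Identity

The following is a form of the Stein–Haff calculation [6], [7], with the scale of the shrinkage set by one sample eigenvalue.

**Lemma 2 (Effect of a spectral correction).** *Let $\phi(\ell,t)$ be continuously differentiable on $[0,\infty)\times(0,\infty)$, with bounded partial derivatives. Fix $h\le m$, and put $\tau=\ell_h$ and $\Phi=\sum_i\phi(\ell_i,\tau)u_iu_i^T$. Let $\phi_{ij}$ be the divided difference of $\phi(\cdot,\tau)$ at $\ell_i,\ell_j$, interpreted as a derivative when they coincide. Then*
$$\mathbb E\langle\Phi,S-\Sigma\rangle=\frac1n\mathbb E\Big[\sum_{i,j}d_i\ell_j\phi_{ij}+\sum_id_i\ell_i\phi_{ii}+2d_h\tau\,\partial_t\phi(\tau,\tau)\Big].\tag{6}$$

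*Proof.* The map $S\mapsto\Phi$ is Lipschitz. Almost surely its differential, in the basis $(u_i)$, is
$$d\Phi[H]_{ij}=\phi_{ij}H_{ij}+\delta_{ij}\,\partial_t\phi(\ell_i,\tau)H_{hh}.$$
Apply Gaussian integration by parts to each term of $\langle\Phi,S\rangle=n^{-1}\sum_sx_s^T\Phi x_s$. This gives
$$\mathbb E\langle\Phi,S-\Sigma\rangle=\frac1{n^2}\mathbb E\sum_{s,i}u_i^T\,d\Phi\big[\Sigma u_ix_s^T+x_su_i^T\Sigma\big]\,x_s .$$
Insert the differential and use $\sum_s(u_i^Tx_s)(u_j^Tx_s)=n\ell_i\delta_{ij}$ to obtain (6). $\square$

If $\phi$ is nondecreasing in $\ell$, every term in the two sums of (6) is nonnegative. This permits bounds that do not depend on the condition number of $\Sigma$.

### B. The Shrunken Nyström Estimator

**Definition 2 (Shrunken Nyström estimator).** Let $\Omega$ be a $p\times k$ standard Gaussian matrix independent of $X$, and let $N=N(\Omega)$. With $h=\lceil m/2\rceil$, $\tau=\ell_h$, and $\alpha=h/(2n+8)$, set
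$$\widehat\Sigma_{\rm N}=N-\alpha\tau N(N+\tau I)^{-1}.$$

Here $N$ is the estimator of [1] computed in a uniformly random orthonormal basis. The correction preserves its eigenvectors and its rank, and $0\preceq\widehat\Sigma_{\rm N}\preceq N$.

**Theorem 3 (Domination by the shrunken Nyström estimator).** *For any $n$ and $p$, let $k=m-q$, where $1\le q\le m^3/(400n^2)$. Then $\widehat\Sigma_{\rm N}$ strictly dominates $S$.*

*Proof.* The hypothesis implies $q\le m/400$ and $n\ge m\ge400$. Put
$$\Phi=\tau S(S+\tau I)^{-1},\qquad\Phi_N=\tau N(N+\tau I)^{-1},\qquad D=S-N,$$
and
$$a=\operatorname{tr}[\Sigma(S+\tau I)^{-1}],\qquad\nu=\operatorname{tr}[S(S+\tau I)^{-1}]\ge h/2 .$$

We first bound $\Gamma=\mathbb E\langle\Phi,S-\Sigma\rangle$ from below. Lemma 2 with $\phi=t\ell/(\ell+t)$ gives
$$\Gamma\ge\tfrac1n\mathbb E(\tau^2a\nu)\ge\tfrac h{2n}\mathbb E(\tau^2a)\ge0 .$$
With $\phi=t$, it gives
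$$\mathbb E[\tau\operatorname{tr}(S-\Sigma)]=\tfrac2n\mathbb E(d_h\tau)\le\tfrac4n\mathbb E(\tau^2a),$$
because $a\ge d_h/(2\tau)$. Since $\Phi=\tau I-\tau^2(S+\tau I)^{-1}$, it follows that
$$0\le\Gamma\le(1+4/n)\,\mathbb E(\tau^2a)-\mathbb E(\tau^2\nu).$$
Thus $\mathbb E(\tau^2a)\ge\frac n{n+4}\mathbb E(\tau^2\nu)$, and
$$\Gamma\ge\alpha\,\mathbb E(\tau^2\nu).\tag{7}$$

Next we account for the projection. Given $\Omega$, the Wishart Schur complement $D$ is independent of $N$. Indeed, in suitable coordinates, $nD$ is the Gram matrix of the residuals from a Gaussian regression on the first $k$ rows of $X$. Consequently
$$\mathbb E\langle D,S-\Sigma\rangle=\mathbb E\|D-\mathbb E(D\mid\Omega)\|^2\ge0 .$$
Moreover, $\Phi-\Phi_N=\tau^2[(N+\tau I)^{-1}-(S+\tau I)^{-1}]$ is positive semidefinite, so
$$\langle\Phi-\Phi_N,S-\Sigma\rangle\le\langle\Phi-\Phi_N,S+\tau I\rangle=\tau\operatorname{tr}D-\langle\Phi_N,D\rangle .$$
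Expand the error of $\widehat\Sigma_{\rm N}=S-D-\alpha\Phi_N$. The last two displays, (7), and the bound $\|\Phi_N\|^2\le\tau^2\nu$ yield
$$\operatorname{MSE}(\widehat\Sigma_{\rm N}\mid\Sigma)-\operatorname{MSE}(S\mid\Sigma)\le\mathbb E\big[\|D\|^2+2\alpha\tau\operatorname{tr}D\big]-\frac{\alpha^2h}2\,\mathbb E\tau^2 .\tag{8}$$

It remains to bound $D$. Condition on $S$, work in its range, and write $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_m)$. The orthogonal complement of the projected columns of $\Omega$ is a uniformly random subspace of dimension $q$. We may therefore write
$$D=G(G^T\Lambda^{-1}G)^{-1}G^T,$$
where $G$ is an $m\times q$ standard Gaussian matrix.

Let $W_1$ be the Gram matrix of the last $r=m-h+1$ rows of $G$, and $W_2$ that of the first $s=h-1$ rows. Then $D\preceq\tau GW_1^{-1}G^T$. The nonzero eigenvalues of the latter matrix are $\tau(1+y_j)$, where $y_1,\dots,y_q$ are the eigenvalues of $W_1^{-1}W_2$. Since $s\le m/2\le r$ and $q+3\le r/50$, (G3) gives
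$$\mathbb E\sum_jy_j^2\le\frac{s(s+1+q)\,q(r-1)}{(r-q)(r-q-1)(r-q-3)}\le\frac{1.01}{0.98^3}\,q\le1.04^2q .$$
As $\alpha\le1/4$, Minkowski's inequality now shows that
$$\mathbb E\big[\|D\|^2+2\alpha\tau\operatorname{tr}D\ \big|\ S\big]\le\tau^2\,\mathbb E\sum_j(1+\alpha+y_j)^2\le5.25\,q\tau^2 .$$
Finally, $\alpha^2h/2\ge m^3/(66n^2)\ge6q$, so the right side of (8) is negative. $\square$

### C. The Logit Estimator

The sharp constant requires a shrinkage rule that saves enough for every configuration of sample eigenvalues. The following inequality provides one. For $x,y\in(0,1)$, let
$$L(x)=\log\frac x{1-x},\qquad K(x,y)=\frac{L(x)-L(y)}{x-y},\qquad K(x,x)=L'(x).$$

**Lemma 3 (Logit inequality).** *Every finitely supported probability measure $\mu$ on $(0,1)$ satisfies*
$$\iint K\,d\mu\,d\mu-\int L^2\,d\mu\ge\frac{\pi^2}3 .$$

*Proof.* Substituting $u=L(x)$ and $v=L(y)$ gives
$$\int_0^1K(x,y)\,dy=\frac12\int_{\mathbb R}(v-u)\left[\coth\frac{v-u}2-\tanh\frac v2\right]dv .$$
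Split the bracket into
$$\Big[\coth\tfrac{v-u}2-\operatorname{sgn}(v-u)\Big]+\Big[\operatorname{sgn}(v-u)-\operatorname{sgn}v\Big]+\Big[\operatorname{sgn}v-\tanh\tfrac v2\Big].$$
The three contributions are
$$\int_0^\infty\frac{2s\,ds}{e^s-1}=\frac{\pi^2}3,\qquad\frac{u^2}2,\qquad\int_0^\infty\frac{2s\,ds}{e^s+1}=\frac{\pi^2}6 .$$
Hence $\int_0^1K(x,y)\,dy=(L(x)^2+\pi^2)/2$. The logistic distribution has variance $\int_0^1L^2=\pi^2/3$, so $\iint K\,dx\,dy=2\pi^2/3$.

The kernel is positive semidefinite, because
$$K(x,y)=\int_{\mathbb R\setminus[0,1]}\frac{dt}{(t-x)(t-y)}.$$
Applying this to the difference between $\mu$ and the uniform distribution gives
$$\iint K\,d\mu\,d\mu\ge\int(L^2+\pi^2)\,d\mu-\frac{2\pi^2}3.\qquad\square$$

**Definition 3 (Logit estimator).** For $\delta>0$ and $x\in[0,1]$, let
$$\psi(x)=\frac2{1+2\delta}\log\frac{x+\delta}{1+\delta-x}.$$
For $k\le m$, set
$$\widehat\Sigma_{\rm L}=\sum_{i=1}^k\left[\ell_i+\frac kn\,\ell_k\,\psi\!\left(\frac{\ell_k}{\ell_i}\right)\right]u_iu_i^T .$$

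The estimator lowers the eigenvalues above $2\ell_k$, raises the other retained eigenvalues, and discards the last $p-k$.

**Theorem 4 (Domination with the sharp constant).** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose that*
$$n\ge C_\varepsilon p,\qquad1\le q\le(1-\varepsilon)\frac{4\pi^2}3\frac{p^3}{n^2}.$$
*Then $\widehat\Sigma_{\rm L}$, with $k=p-q$ and $\delta=\varepsilon/8$, is positive semidefinite and strictly dominates $S$.*

*Proof.* Extend $\psi$ to a nondecreasing $C^1$ function on $[0,\infty)$ that is constant on $[2,\infty)$. Let $B$, depending only on $\varepsilon$, bound $|\psi|$ and $\psi'$. The estimator is positive semidefinite once $C_\varepsilon\ge B$.

By scale equivariance, we may assume that the $k$th largest eigenvalue of $\Sigma$ is one. Let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$. Their law does not depend on $\Sigma$. With $\tau=\ell_k$, the ordering $\omega_-\Sigma\preceq S\preceq\omega_+\Sigma$ implies
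$$\omega_-\le\tau\le\omega_+,\qquad\omega_+^{-1}\le d_i/\ell_i\le\omega_-^{-1}.\tag{9}$$

Put $\xi_i=\tau/\ell_i$, write $\psi[\cdot,\cdot]$ for the divided difference of $\psi$, and define
$$P=\frac1{k^2}\sum_{i,j\le k}\psi[\xi_i,\xi_j]\in[0,B],\qquad Q=\frac1k\sum_{i\le k}\psi(\xi_i)^2 .$$
Apply Lemma 3 to the empirical measure of the points $(\xi_i+\delta)/(1+2\delta)$, $i\le k$. For every sample, it gives
$$2P-Q\ge\frac{c_*}{(1+2\delta)^2}\ge c_*(1-\varepsilon/2).\tag{10}$$

Now use Lemma 2 with $h=k$ and $\phi(\ell,t)=-(k/n)\,t\,\psi(t/\ell)$. In this case
$$d_i\ell_j\phi_{ij}=\frac kn\,\tau^2\,\frac{d_i}{\ell_i}\,\psi[\xi_i,\xi_j]\ge0,\qquad|\partial_t\phi(\tau,\tau)|\le\frac{2Bk}n .$$
Dropping nonnegative terms from (6) and using (9), we obtain
$$\mathbb E\langle\Phi,S-\Sigma\rangle\ge\frac{k^3}{n^2}\,\mathbb E\,\tau^2\left[\frac P{\omega_+}-\frac{4B}{k^2\omega_-}\right].$$
We also have
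$$\|\Phi\|^2\le\frac{k^3}{n^2}\,\tau^2\left[Q+\frac{qB^2}k\right].$$

The estimator $\widehat\Sigma_{\rm L}$ is obtained from $S-\Phi$ by deleting its components along $u_{k+1},\dots,u_p$. In the basis $(u_i)$, this changes only $q$ diagonal entries. It increases the squared error by at most $\sum_{i>k}d_i^2\le q\tau^2/\omega_-^2$. Combining these bounds with (10) gives
$$\begin{aligned}&\frac{n^2}{k^3}\left[\operatorname{MSE}(\widehat\Sigma_{\rm L}\mid\Sigma)-\operatorname{MSE}(S\mid\Sigma)\right]\\&\quad\le\mathbb E\,\tau^2\left[-c_*\Big(1-\frac\varepsilon2\Big)+\frac{qn^2}{k^3\omega_-^2}+2B\Big|1-\frac1{\omega_+}\Big|+\frac{qB^2}k+\frac{8B}{k^2\omega_-}\right].\end{aligned}\tag{11}$$

Consider any sequence of admissible $(n,p,q,\Sigma)$ with $n/p\to\infty$. The bounds on $q$ force $p\to\infty$ and $q/p\to0$, so $\limsup qn^2/k^3\le c_*(1-\varepsilon)$. By (G1) and (9), $\omega_-$, $\omega_+$, and $\tau$ tend to one in probability. By (G1) and (G2), every fixed moment of $\omega_+$ and of $1/\omega_-$ is eventually bounded, so the integrand in (11) is uniformly integrable.

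The right side of (11) therefore has limit superior at most $-c_*\varepsilon/2$. Since the sequence was arbitrary, it is negative for all $\Sigma$ once $n/p$ exceeds a constant depending only on $\varepsilon$. $\square$

## V. Discussion of the Rank Bounds

**Corollary 1 (Removable rank and the singularity threshold).**

1. *For an absolute constant $C$ and all $n,p$,*
$$\left\lfloor\frac{m^3}{400n^2}\right\rfloor\le m-k^*(n,p)\le\frac{Cm^3}{n^2}.$$
2. *As $p\to\infty$ and $n/p\to\infty$,*
$$p-k^*(n,p)=\left\lfloor\Big(\frac{4\pi^2}3+o(1)\Big)\frac{p^3}{n^2}\right\rfloor .$$
3. *Fix $\varepsilon\in(0,1)$ and let $p$ be sufficiently large. For every $n\le(1-\varepsilon)(2\pi/\sqrt3)p^{3/2}$, some almost surely singular, positive semidefinite estimator strictly dominates $S$. For $n\ge(1+\varepsilon)(2\pi/\sqrt3)p^{3/2}$, no almost surely singular estimator dominates $S$.*

*Proof.* Part 1 combines Theorems 1 and 3, its upper bound being trivial when $p>n$. Part 2 combines Theorems 1 and 4.

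In part 3, the impossibility follows from (3). For existence when $n<p$, use $nS/(n+2)$. By (1) and $\operatorname{tr}(\Sigma^2)\le\operatorname{tr}^2(\Sigma)$, its MSE is at most $n/(n+2)$ times that of $S$. For $p\le n\le p^{3/2}/20$, use Theorem 3 with $q=1$. In the remaining range $n/p>\sqrt p/20$, so Theorem 4 applies with $q=1$. $\square$

The constant has a heuristic explanation, which the proofs do not use. Suppose that the eigenvalues of $\Sigma^{-1}$ have a smooth density $\rho$ and that $n\gg p$. The best eigenvalue correction then saves about $c_*(p^3/n^2)\int\rho^3$, a multiple of Voiculescu's free Fisher information [18]. If the smallest eigenvalue of $\Sigma$ is one, each discarded dimension costs about one, and $\rho$ is supported on $[0,1]$. The saving is least when $\rho$ is uniform, which corresponds to population eigenvalues proportional to $1/i$.

These results concern rank and error, and the estimators are not designed to be cheaper than exact eigenanalysis. Theorem 1 shows that the small ranks responsible for the speed of the Nyström method are incompatible with domination: when $p\ge n/2$, the rank must be at least $(n-2)/4$.

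Two questions remain open. We have not found the sharp constant when $n=O(p)$. In addition, Theorem 3 uses a random basis, and we do not know whether shrinkage combined with a data-dependent subset of the original coordinates attains the same order.

## VI. Summary

For Gaussian data under Frobenius loss, the boundary $n=p$ found in [1] can be moved to $n\sim(2\pi/\sqrt3)p^{3/2}$, with improvement at every positive definite covariance. Changing the Nyström subspace alone extends the range by at most a constant factor. Shrinking the eigenvalues of a randomly rotated Nyström estimator gives the correct exponent, and logit shrinkage of the leading sample eigenvalues gives the correct constant. A prior on an interval of precision matrices shows that no singular estimator goes further.

## References

[1] N. Arcolano and P. J. Wolfe, "Estimating principal components of covariance matrices using the Nyström method," arXiv:1111.6926, 2011.

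[2] M.-A. Belabbas and P. J. Wolfe, "Spectral methods in machine learning and new strategies for very large datasets," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[4] A. Gittens and M. W. Mahoney, "Revisiting the Nyström method for improved large-scale machine learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

[6] C. Stein, "Lectures on the theory of estimation of many parameters," *J. Soviet Math.*, vol. 34, 1986.

[7] L. R. Haff, "Empirical Bayes estimation of the multivariate normal covariance matrix," *Ann. Statist.*, vol. 8, 1980.

[8] D. K. Dey and C. Srinivasan, "Estimation of a covariance matrix under Stein's loss," *Ann. Statist.*, vol. 13, 1985.

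[9] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[10] O. Ledoit and M. Wolf, "Quadratic shrinkage for large covariance matrices," *Bernoulli*, vol. 28, 2022.

[11] H. H. Zhou and J. T. G. Hwang, "Minimax estimation with thresholding and its application to wavelet analysis," *Ann. Statist.*, vol. 33, 2005.

[12] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[13] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[14] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, 1979.

[15] M. A. Olshanetsky and A. M. Perelomov, "Quantum integrable systems related to Lie algebras," *Phys. Rep.*, vol. 94, 1983.

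[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[17] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*. Chapman & Hall/CRC, 2000.

[18] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Comm. Math. Phys.*, vol. 155, 1993.
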